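# Seven Is the Critical Dimension for Bilevel Optimization with Stochastic Gradients under the Uniform Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an $\epsilon$-stationary point of a smooth nonconvex bilevel problem takes order $\epsilon^{-6}$ stochastic gradients, against $\epsilon^{-4}$ for a single-level problem. The known hard instances have a dimension that grows as $\epsilon\to0$. We determine the fixed dimensions in which the rate $\epsilon^{-4}$ can be recovered. We consider smooth unconstrained problems under the uniform Polyak–Łojasiewicz (PŁ) condition. The oracle returns unbiased gradients with fresh noise of bounded variance, and no function values. For a fixed number $d$ of upper-level variables and any number of lower-level variables, we give an algorithm that uses $\widetilde{\mathcal O}(\epsilon^{-\max\{4,(d+1)/2\}})$ queries. We also prove that every randomized algorithm needs $\Omega(\epsilon^{-4})$ queries for each $d$, and $\Omega(\epsilon^{-4-\beta_d})$ queries with an explicit $\beta_d>0$ for each $d\ge8$. Both lower bounds hold with a scalar, strongly convex lower level. Hence the complexity is $\epsilon^{-4}$ up to logarithms **if and only if $d\le7$**.

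## 1 Introduction

Many hyperparameter selection problems have a few outer variables and a very large inner model. They are instances of the bilevel problem

$$
\min_{x\in\mathbb R^{d}}\ \varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y). \tag{1}
$$

The hyperobjective $\varphi$ is generally nonconvex, so we look for a small gradient.

**Definition 1.1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|\le\epsilon$.

Kwon et al. [1] and Chen, Xu and Zhang [2] studied (1) when $g+\sigma f$ is PŁ in $y$, uniformly over small $\sigma\ge0$. This covers strongly convex lower levels and allows nonunique solutions. The method of [2] uses $\widetilde{\mathcal O}(\epsilon^{-2})$ exact gradients or $\widetilde{\mathcal O}(\epsilon^{-6})$ stochastic gradients.

Our starting point is the paper of Shi, Du, Xiao, Yue and Jiang [3], which attains the deterministic rate with adaptive stepsizes and leaves the stochastic setting for future work. Its line search rests on the observation that uniform PŁ makes $f(x,\cdot)$ constant on $Y^*(x)$. Any lower-level solve therefore gives information about $\varphi(x)$ itself. Under noise this is valuable, because a rough comparison of two hyperobjective values is much cheaper than an accurate hypergradient.

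The exponent $6$ cannot be improved uniformly in the dimension. Gu, Wu and Yang [4] and Pan and Yang [5] proved $\Omega(\epsilon^{-6})$ lower bounds; see also [6] and the earlier result [7] for a modified oracle. In [4, 5] the dimension grows with $1/\epsilon$, and [4] poses the fixed-dimensional case as a further question. The rate $\epsilon^{-4}$ is known with additional information, such as Hessian-vector products or mean-square smooth samples that can be reused; see the surveys in [4, 5].

For single-level problems with exact oracles, fixed dimension has been studied by Vavasis [8], Bubeck and Mikulincer [9], and Hollender and Zampetakis [10]. Recent papers [11, 12] show that gradient descent is optimal already in constant dimension. The algorithms in [8, 9, 10] rely on exact function values. In our model there are no values: comparing two points at distance $D$ to accuracy $h$ costs about $(1+D^2)/h^2$ samples, and $D$ can be of order $1/\epsilon$.

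**Table 1.** Stochastic gradient queries. "u-PŁ" means uniform PŁ, and "SC" means a strongly convex lower level.

| Reference | Setting | Upper dimension | Bound |
|---|---|---|---|
| [2] | u-PŁ | any | $\widetilde{\mathcal O}(\epsilon^{-6})$ |
| [4, 5] | SC | grows with $1/\epsilon$ | $\Omega(\epsilon^{-6})$ |
| Theorem 3.1 | u-PŁ | $d\le7$ | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Theorem 3.1 | u-PŁ | fixed $d\ge8$ | $\widetilde{\mathcal O}(\epsilon^{-(d+1)/2})$ |
| Theorem 3.2 | SC, $d_y=1$ | fixed $d\ge1$ | $\Omega(\epsilon^{-4})$ |
| Theorem 3.2 | SC, $d_y=1$ | fixed $d\ge8$ | $\Omega(\epsilon^{-4-\beta_d})$ |

### 1.1 Contributions

All statements are under Assumptions 2.1–2.3, with $d$ and the problem constants fixed.

1. We give an algorithm that is optimal up to logarithms for $d\le7$ and improves polynomially on $\epsilon^{-6}$ for $d\le10$. Its query count does not depend on $d_y$.
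2. We prove that the rate $\widetilde{\mathcal O}(\epsilon^{-4})$ is impossible for every $d\ge8$.
3. We develop a local search for the case where distant comparisons are expensive. It samples random two-dimensional Cantor sets, which bounds a capacity of the remaining sublevel set. It then encloses a component of that set at a cost governed by the same capacity.

Several ingredients are borrowed. Sampling before descending is due to Aldous [13], and testing only the boundary of a region is due to Llewellyn, Tovey and Trick [14]. Our trapping invariant follows [9, 10]. Sampling, selecting a component and resampling inside it also appears, for an exact oracle, in [15]. Lemma 3.3 is a version of the classical second-moment bound for percolation on trees [16]. The lower bounds use hidden valleys [8, 9], rarely informative oracle answers [17], and a localized coupling to the lower variable as in [4, 5, 7].

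## 2 Preliminaries

### 2.1 Definitions and assumptions

A function $\psi$ is $\mu$-PŁ if it attains its minimum and $2\mu(\psi-\min\psi)\le\|\nabla\psi\|^2$. Our regularity assumption is that of [3].

**Assumption 2.1.**

1. The function $g(x,\cdot)+\sigma f(x,\cdot)$ is $\mu$-PŁ for all $x$ and all $\sigma\in[0,\bar\sigma]$.
2. The function $f$ is $l_f$-Lipschitz, with an $L_f$-Lipschitz gradient and $\rho_f$-Lipschitz Hessians with respect to $y$.
3. The function $g$ has an $L_g$-Lipschitz gradient and a $\rho_g$-Lipschitz Hessian.

**Assumption 2.2.** We have $\varphi(0)-\inf\varphi\le\Delta$ and $\operatorname{dist}(0,Y^*(0))\le\Delta$.

**Assumption 2.3.** A query at $(x,y)$ returns an unbiased estimate of $(\nabla f(x,y),\nabla g(x,y))$ with mean squared error at most $\varsigma^2$. Each query uses fresh randomness. Nothing else is returned.

This is the oracle of [4, 5]. Fix $\Lambda\ge2$ and consider all instances, with arbitrary $d_y$, in which

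$$l_f,\ L_f,\ L_g,\ \rho_f,\ \rho_g,\ \mu^{-1},\ \bar\sigma^{-1},\ \Delta,\ \varsigma\ \le\ \Lambda .$$

Let $N_d(\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every such instance. Constants in $\mathcal O$ and $\Omega$ depend only on $d$ and $\Lamb{}da$. The notation $\widetilde{\mathcal O}$ also hides logarithmic factors whose degree may depend on $d$.

### 2.2 Preliminary results

**Lemma 2.1.** Under Assumption 2.1, the following hold.

- (a) $\frac\mu2\operatorname{dist}^2(y,Y^*(x))\le g(x,y)-\min g(x,\cdot)$ [18, Theorem 2].
- (b) $f(x,\cdot)=\varphi(x)$ on $Y^*(x)$. Hence $|f(x,y)-\varphi(x)|\le l_f\operatorname{dist}(y,Y^*(x))$ [3, Lemma 4.3].
- (c) $\varphi$ has an $L$-Lipschitz gradient, where $L\ge1$ is bounded by a polynomial in $\Lambda$ [2, Lemma 4.4].

## 3 Capacity-Guided Algorithm for Stochastic Bilevel Optimization

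Adding unused upper-level variables if necessary, assume $d\ge7$. Put

$$h_j=\frac{4^j\epsilon^2}{128L},\qquad w_j=\frac{2^jh_0}{\epsilon\sqrt d}.$$

Let $J$ be the least positive integer with $4h_J>\Delta$. Then $2^J=\mathcal O(1/\epsilon)$, and $h_j,w_j=\mathcal O(1)$ for $j\le J$. Define

$$
\epsilon_j=\frac\epsilon2\Big(1-\frac jJ\Big),\qquad R_j=\frac{32Jh_j}{\epsilon},\qquad 
\Gamma_j(x,z)=\varphi(x)-\varphi(z)-\epsilon_j\|x-z\|.
$$

We call $\Gamma_j(x,z)$ the *gain* from $x$ to $z$. It satisfies $\Gamma_{j+1}\ge\Gamma_j$ and

$$\Gamma_j(x,z)\ge\Gamma_j(x,u)+\Gamma_j(u,z), \tag{2}$$

$$\Gamma_j(x,z)\ge0\ \text{ and }\ \|x-z\|\ge R_j\quad\Longrightarrow\quad\Gamma_{j+1}(x,z)\ge4h_{j+1}. \tag{3}$$

A *$j$-cell* is a closed cube of the grid $w_j\mathbb Z^d$. Two sets *touch* if they intersect. Let $n_j$ be the least power of two that is at least $8R_j/w_j=256J\sqrt d\,2^j$. The *$j$-box at $x$* consists of $n_j^d$ $j$-cells and is centered at a grid point nearest to $x$.

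Repeated bisection of the box gives its *dyadic cubes*. The side $k(Q)$ of such a cube is measured in cells. The *weight* of a family $\mathcal E$ of cells is

$$W(\mathcal E)=\sum\big\{k(Q)^2:\ Q\text{ is dyadic and contains a cell of }\mathcal E\big\}.$$

The results of this section are proved in Section 4.

### 3.1 Approximate hyperobjective differences

We carry a lower-level point from one outer point to the next by a warm start, and integrate the gradient of $f$ between the two pairs.

**Lemma 3.1.** Let $\theta,\delta'\in(0,1/2]$ and $D\ge1+\|x-x'\|+\operatorname{dist}(y,Y^*(x))$. The following can be computed with failure probability at most $\delta'$.

- (a) With $\widetilde{\mathcal O}(\theta^{-2})$ queries, a point $y'$ such that $\operatorname{dist}(y',Y^*(x'))\le\theta$ and $\|y'-y\|=\widetilde{\mathcal O}(D)$.
- (b) With $\widetilde{\mathcal O}(D^2\theta^{-2})$ further queries, the difference $f(x',y')-f(x,y)$ to accuracy $\theta$.

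The hidden logarithms are in $D/(\theta\delta')$.

Applying this along the dyadic tree lets nearby cells share their long comparisons.

**Lemma 3.2.** Fix the $j$-box at $x$, where $\|x\|$ is polynomially bounded in $1/\epsilon$. Each requested cell $C$ can be given a score $s(C)$ and a corner $v(C)$ such that, unless a use of Lemma 3.1 fails,

$$\max_{z\in C}\Gamma_j(x,z)-h_j\ \le\ s(C)\ \le\ \Gamma_j(x,v(C)). \tag{4}$$

Scoring an adaptively chosen family $\mathcal E$ costs $\widetilde{\mathcal O}(W(\mathcal E)/h_j^2)$ queries.

### 3.2 Sampling and exploration

Fix a box with $n$ cells per side, and put $r=n^{(d-1)/2}$. A family $\mathcal D$ of cells is *sparse* if every dyadic cube $Q$ contains at most $k(Q)^{d-2}$ of them. This is a discrete Frostman condition. The largest size of a sparse subfamily of a set serves as its capacity.

A dyadic cube is *saturated* if it contains exactly $k(Q)^{d-2}$ cells of $\mathcal D$. The *hull* of $\mathcal D$ is the union of the saturated cubes. It contains every cell of $\mathcal D$, and adding a cell outside the hull preserves sparsity.

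A *branching sample* starts from the whole box. Each selected cube selects four of its $2^d$ children, independently and uniformly, with repetitions treated separately. The result is a list of $n^2$ cells.

**Lemma 3.3.** A branching sample has weight at most $n^2(1+\log_2n)$. It contains a cell of a given sparse family $\mathcal D$ with probability at least $|\mathcal D|\,n^{2-d}/(1+\log_2n)$.

**Lemma 3.4.** In each of the following cases, $W(\mathcal E)=\mathcal O(rn\log n)$.

- (a) The family $\mathcal E$ consists of cells that touch a connected union of at most $r$ cells.
- (b) A family $\mathcal D$ grows from one cell to at most $r$ cells, each new cell lying outside the current hull and touching it. The family $\mathcal E$ consists of the cells that, at some stage, lie outside the hull and touch it.

For $d=7$ our budget is a weight of about $rn=n^4$. The bound $|\mathcal D|\le r$ permits a hull of $n^{21/5}$ cells, so we cannot afford to score its interior.

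### 3.3 Convergence analysis of Algorithm 1

The algorithm is recursive. A call can *return* a point to its caller, or *halt* the whole algorithm with an output. The parameter $\delta'$ is fixed in Section 4.2.

> **Algorithm 1.** Run $\mathrm{Descend}_J(0,\mathbb R^d)$.
>
> **$\mathrm{Descend}_0(x,\Omega)$.** Compute $G$ with $\|G-\nabla\varphi(x)\|\le\epsilon/8$. If $\|G\|\le7\epsilon/8$, halt and output $x$. Otherwise return $x-\frac{\epsilon}{4L}G/\|G\|$.
>
> **$\mathrm{Descend}_{j+1}(x,\Omega)$.** Work in the $j$-box at $x$, with $n=n_j$ and $h=h_j$. Let $\mathcal A$ be the family of its cells that lie in $\Omega$.
>
> 1. Draw $\lceil n^{(d-3)/2}(1+\log_2n)\log(1/\delta')\rceil$ branching samples and score their cells in $\mathcal A$. Let $s_0$ be the maximum of $0$ and these scores. Put $u=x$ if $s_0=0$, and otherwise $u=v(C)$ for a best cell $C$.
> 2. Let $u'=\mathrm{Descend}_j(u,\Omega)$. If $\|u'-x\|\ge R_j$, return $u'$. Otherwise choose $C_0\in\mathcal A$ containing $u'$, score it, and put $\mathcal D=\{C_0\}$.
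> 3. Score the cells of $\mathcal A$ that lie outside the hull of $\mathcal D$ and touch it. If none has score at least $s_0+2h$, go to Step 4. Otherwise choose such a cell $C$. If $\|v(C)-x\|\ge R_j$, return $v(C)$. If not, add $C$ to $\mathcal D$ and repeat this step.
> 4. Let $\Omega_1$ be the union of the cells of $\mathcal A$ in the hull. Score $\lceil2n^2\log(1/\delta')\rceil$ independent uniform cells of $\Omega_1$. Among these and $C_0$, let $C_1$ have the best score, and put $s_1=s(C_1)$.
> 5. Let $u''=\mathrm{Descend}_j(v(C_1),\Omega_1)$.
> 6. Starting from a cell of $\Omega_1$ containing $u''$, explore the connected component $\Omega_2$ of the cells of $\Omega_1$ with score at least $s_1+2h$. Let $C_2$ be its best cell.
> 7. Call $\mathrm{Descend}_j(v(C_2),\Omega_2)$.

**Theorem 3.1.** Fix $d\ge1$, and suppose that Assumptions 2.1–2.3 hold with constants bounded by $\Lambda$. For $\epsilon,\delta\in(0,1/2]$, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $1-\delta$, using

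$$\widetilde{\mathcal O}\big(\epsilon^{-\max\{4,\,(d+1)/2\}}\big)$$

queries. The hidden factor is polynomial in $\Lambda$ and $\log(1/(\epsilon\delta))$, and independent of $d_y$.

**Remark 3.1.** The proof uses only Lemma 2.1, the PŁ inequality for $g$, and Lipschitz continuity of $\nabla f$ and $\nabla g$. It therefore also applies to the strongly convex class of [4], in which $f$ is Lipschitz only in $y$, provided Assumption 2.2 holds.

**Remark 3.2.** Running the algorithm with $\Lambda=2+\log(1/\epsilon)$ requires no problem constants and preserves the rate. The guarantee then holds once this number bounds the true constants. This is an asymptotic condition, like the large-horizon condition in [3], but it is more restrictive.

### 3.4 Lower bounds

**Theorem 3.2.** For every fixed $d\ge1$ and $\Lambda\ge2$, we have $N_d(\epsilon)=\Omega(\epsilon^{-4})$ as $\epsilon\to0$. If $d\ge8$, then

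$$N_d(\epsilon)=\Omega(\epsilon^{-4-\beta_d}),\qquad \beta_d=\frac{d^2-10d+17}{d^2+2d-7}>0.$$

The hard instances have $d_y=1$, $\partial_yf\equiv1$, and a $\frac12$-strongly convex lower level.

**Corollary 3.1.** Under Assumptions 2.1–2.3, and for every fixed $\Lambda\ge2$, we have $N_d(\epsilon)=\widetilde\Theta(\epsilon^{-4})$ if and only if $d\le7$.

## 4 Theoretical Proofs

### 4.1 Preparatory lemmas

We use the standard amplification device of [19]. Suppose a random vector is within $\zeta/3$ of a target with probability at least $3/4$. Take $\mathcal O(\log(1/\delta'))$ independent copies, and select one that is within $2\zeta/3$ of more than half of them. With probability at least $1-\delta'$, such a copy exists and is within $\zeta$ of the target. This does not depend on the dimension.

**Proof of Lemma 3.1.** (a) Run gradient descent on $g(x',\cdot)$ from $y$ with stepsize $1/L_g$. Estimate each gradient to accuracy $\zeta=\mu\theta/2$ by averaging and amplification, at cost $\widetilde{\mathcal O}(\theta^{-2})$. By smoothness and PŁ, the objective gaps satisfy

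$$\mathrm{gap}_{k+1}\le(1-\mu/L_g)\,\mathrm{gap}_k+\frac{\zeta^2}{2L_g},
\qquad\text{so}\qquad 
\mathrm{gap}_k\le e^{-k\mu/L_g}\mathrm{gap}_0+\frac{\mu\theta^2}{8}.$$

Since $\|\nabla_yg(x',y)\|\le L_gD$, we have $\mathrm{gap}_0=\mathcal O(D^2)$. After $\mathcal O(\log(D/\theta))$ steps, Lemma 2.1(a) gives distance at most $\theta$. Each step has length at most $(\sqrt{2L_g\mathrm{gap}_k}+\zeta)/L_g=\mathcal O(D)$, which bounds $\|y'-y\|$.

(b) Put $p=(x,y)$ and $p'=(x',y')$. Average the stochastic estimates of

$$\big\langle\nabla f\big(p+\tfrac kM(p'-p)\big),\,p'-p\big\rangle,\qquad k=1,\dots,M.$$

As an estimate of $f(p')-f(p)$, this has bias at most $L_f\|p'-p\|^2/M$ and variance at most $\varsigma^2\|p'-p\|^2/M$. Take $M=\widetilde{\mathcal O}(D^2\theta^{-2})$ and amplify. ∎

**Proof of Lemma 3.2.** Form a tree with root $x$. Its child is the center of the box. The children of the center of a dyadic cube are the centers of its dyadic children, and the children of the center of a cell are its corners. The depth is $\log_2n_j+2$. Set

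$$\theta=\min\Big\{\frac12,\ \frac{h_j}{4(\log_2n_j+2+2l_f)}\Big\}.$$

Compute a lower-level point at the root by Lemma 3.1(a), starting from the origin. When an edge is first needed, apply both parts of Lemma 3.1 from the point stored at its parent, and store the results. The edge into the center of $Q$ has length $\mathcal O(k(Q)w_j)=\mathcal O(k(Q))$. This gives the stated cost.

The differences of $f$ telescope along the tree. By Lemma 2.1(b), they determine $\Gamma_j(x,v)$ within $h_j/4$ at every corner $v$ of a requested cell. Let $v(C)$ maximize this estimate, and let $s(C)$ be the maximum minus $h_j/4$. The right inequality in (4) follows.

For $z\in C$, choose a random corner $v$ with mean $z$. Then $\mathbb E\|v-z\|^2\le dw_j^2/4$, so

$$\mathbb E\,\Gamma_j(x,v)\ge\Gamma_j(x,z)-\frac{Ldw_j^2}{8}-\frac{\epsilon\sqrt d\,w_j}{4}\ge\Gamma_j(x,z)-\frac{h_j}{2}.$$

This gives the left inequality. ∎

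**Proof of Lemma 3.3.** At most $(n/k)^2$ cubes of side $k$ are selected, which bounds the weight.

Let $Z$ count the entries of the final list that belong to $\mathcal D$. Each entry is uniform, so $\mathbb EZ=|\mathcal D|n^{2-d}$. Condition on one entry being a cell $C$. For $k\ge2$, at most $k^2$ other entries branch off from it at its ancestor $Q$ of side $k$. Each is conditionally uniform in $Q$, and so belongs to $\mathcal D$ with probability at most $k^{d-2}/k^d$. Thus $\mathbb EZ^2\le(1+\log_2n)\,\mathbb EZ$. Now use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

**Lemma 4.1.** A connected union $U$ of dyadic cubes of sides $k_1,k_2,\dots$ touches

$$\mathcal O\Big(1+\sum_i\frac{k_i}{k}+\sum_i\frac{k_i^d}{k^d}\Big)$$

dyadic cubes of side $k$.

*Proof.* Use the maximum norm, with cells of side one. Choose a maximal set of points of $U$ at mutual distance at least $4k$. It suffices to count these points, and we may assume that there are at least two.

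A cube with $k_i\ge k$ has $\mathcal O((k_i/k)^d)$ of the points within distance $k$. From any remaining point $p$, follow a path in $U$ until it reaches distance $k$ from $p$. This path meets only cubes with $k_i<k$, and their sides sum to at least $k$. They lie at distance less than $2k$ from $p$, so no cube serves two points. Hence there are at most $\sum_ik_i/k$ remaining points. ∎

**Proof of Lemma 3.4.** We show that each dyadic side $k$ contributes $\mathcal O(rn)$ to $W(\mathcal E)$.

(a) By Lemma 4.1, the contribution is $\mathcal O(k^2(1+r/k))=\mathcal O(rn)$.

(b) Saturated cubes stay saturated, and the hull stays connected. At the end, there are at most $r/\ell^{d-2}$ saturated cubes of side $\ell$. Summing over dyadic $\ell$, their sides satisfy

$$\sum_ik_i\le2r,\qquad \sum_ik_i^{d-1}\le2rn,\qquad \sum_ik_i^d\le2rn^2. \tag{5}$$

If $k>\sqrt n$, apply Lemma 4.1 to the final hull. The contribution is

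$$\mathcal O(k^2+rk+rn^2k^{2-d})=\mathcal O(rn).$$

Suppose $k\le\sqrt n$. Every cell of $\mathcal E$ touches some saturated cube from outside. For a saturated cube of side $k_i$, such cells lie in $\mathcal O(1+(k_i/k)^{d-1})$ dyadic cubes of side $k$. By (5), the contribution is $\mathcal O(rk^2+rnk^{3-d})=\mathcal O(rn)$. ∎

### 4.2 Proof of Theorem 3.1

**What the samples guarantee.** Consider a call $\mathrm{Descend}_{j+1}(x,\Omega)$, and write $\Gamma=\Gamma_j(x,\cdot)$. Order $\mathcal A$ by decreasing $\max_C\Gamma$, breaking ties in a fixed way. This order is determined before Step 1.

Take the shortest initial segment that contains a sparse family of at least $r$ cells, if there is one. By Lemma 3.3, Step 1 misses this segment with probability at most $\delta'$. By (4), sampled cells have $\max_C\Gamma\le s_0+h$. Therefore every cell with score at least $s_0+2h$ precedes all sampled cells. Unless the segment is missed,

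$$\text{every sparse family in $\mathcal A$ with scores at least $s_0+2h$ has fewer than $r$ cells.} \tag{6}$$

Likewise, suppose that $\Omega_1$ has between $r$ and $2rn^2$ cells. Step 4 misses the first $\lceil r\rceil$ of them with probability at most $\delta'$. Unless it does,

$$\text{fewer than $r$ cells of $\Omega_1$ receive a score of at least $s_1+2h$.} \tag{7}$$

This is also true if $\Omega_1$ has fewer than $r$ cells. We call such a miss, or an error in Lemma 3.1, a *failure*. Assume for now that none occurs.

**Correctness.** Call $(x,\Omega)$ *$j$-admissible* if $\Omega$ is a union of $j$-cells, $x\in\Omega$, and $\Gamma_j(x,\cdot)<0$ on $\partial\Omega$. We prove the following by induction on $j$.

> On a $j$-admissible input, $\mathrm{Descend}_j$ either halts at an $\epsilon$-stationary point or returns $x'\in\Omega$ with $\Gamma_j(x,x')\ge4h_j$.

For $j=0$, compute $G$ by forward differences with step $\epsilon/(8L\sqrt d)$. It suffices to estimate each difference of $\varphi$ within $\epsilon^2/(128Ld)$. By Lemmas 2.1(b) and 3.1, this costs $\widetilde{\mathcal O}(\epsilon^{-4})$. If the call halts, $x$ is $\epsilon$-stationary. Otherwise, for $0\le t\le\epsilon/(4L)$,

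$$\Gamma_0\big(x,x-tG/\|G\|\big)\ge\frac{3\epsilon t}{4}-\frac{Lt^2}{2}-\frac{\epsilon t}{2}\ge\frac{\epsilon t}{8}.$$

So the step never meets $\partial\Omega$, and its gain is at least $\epsilon^2/(32L)=4h_0$.

Now take a $(j+1)$-admissible input. If a recursive call halts, induction gives the claim, so we follow the case in which the calls return. By (2), a pair $(p,\Omega')$, with $p$ in a union $\Omega'$ of $j$-cells, is $j$-admissible whenever $\Gamma<\Gamma(p)$ on $\partial\Omega'$.

*Steps 1–3.* We have $\Gamma\le\Gamma_{j+1}(x,\cdot)<0$ on $\partial\Omega$, and $\Gamma(u)\ge s_0\ge0$. So the call in Step 2 is admissible, and $\Gamma(u')\ge s_0+4h$. Any point returned in Step 2 or 3 has the required gain by (3).

By (4), $s(C_0)\ge s_0+3h$. Thus (6) gives $|\mathcal D|<r$ throughout Step 3. A saturated cube then has side at most $r^{1/(d-2)}\le n^{3/5}\le n/8$. It also contains a point within $R_j\le nw_j/8$ of $x$. Hence every grid cell that touches the hull lies in the box.

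*Steps 4–5.* A point of $\partial\Omega_1$ lies either on $\partial\Omega$ or in a cell of $\mathcal A$ that touches the hull from outside. Such a cell has score below $s_0+2h$. In both cases,

$$\Gamma<s_0+3h\le s_1\le\Gamma(v(C_1))\quad\text{on }\partial\Omega_1 .$$

So Step 5 is admissible, and $\Gamma(u'')\ge s_1+4h$. By (5), $\Omega_1$ has at most $2rn^2$ cells, so (7) applies.

*Steps 6–7.* The starting cell in Step 6 has score at least $s_1+3h$, and hence so does $C_2$. The same boundary argument gives $\Gamma<s_1+3h\le\Gamma(v(C_2))$ on $\partial\Omega_2$. Step 7 is therefore admissible. But for every $z\in\Omega_2$,

$$\Gamma_j(v(C_2),z)\le\Gamma(z)-\Gamma(v(C_2))\le h .$$

Thus the call in Step 7 cannot return, and it halts at an $\epsilon$-stationary point. This completes the induction.

The initial pair $(0,\mathbb R^d)$ is admissible, and $\Gamma_J(0,\cdot)\le\Delta<4h_J$. So Algorithm 1 halts correctly.

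**Cost.** A call that returns makes at most one recursive call. A call that does not return makes at most three, and all but the last return. The total number of calls is therefore at most

$$(J+1)+2\sum_{j<J}(j+1)=(J+1)^2 .$$

Within one call, the scored cells have the following weights.

- Step 1 has weight $\widetilde{\mathcal O}(n^{(d+1)/2})$, by Lemma 3.3.
- Steps 3 and 6 have weight $\widetilde{\mathcal O}(rn)$, by Lemma 3.4, (6) and (7).
- Steps 2 and 4 have weight $\widetilde{\mathcal O}(n^4)$, since one cell has weight at most $2n^2$.

Since $d\ge7$, all of these are $\widetilde{\mathcal O}(n^{(d+1)/2})$. Every reference point arises from an earlier one by a move within a box or by a gradient step, so its norm is polynomial in $1/\epsilon$. Lemma 3.2 bounds the cost of the call, excluding recursion, by

$$\widetilde{\mathcal O}\big(n_j^{(d+1)/2}h_j^{-2}\big)=\widetilde{\mathcal O}\big(\epsilon^{-4}\,2^{j(d-7)/2}\big)=\widetilde{\mathcal O}\big(\epsilon^{-(d+1)/2}\big).$$

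Up to the first failure, there are $\mathcal O(J^2n_J^d)$ operations that can fail. Each fails with conditional probability at most $\delta'$. Taking $\delta'=\delta(\epsilon/\Lambda)^{C}$ with a large $C=C(d)$ makes the total failure probability at most $\delta$. We stop the algorithm if it exceeds the query bound. All constants above are polynomial in $\Lambda$. ∎

### 4.3 Proof of Theorem 3.2 for arbitrary $d$

Notation is local to Sections 4.3–4.5, and $C$ denotes constants that depend only on $d$. Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[-1,1]$.

For a vector $u$ with $\|u\|\le1$, let $[u]$ equal $u/\|u\|^2$ with probability $\|u\|^2$, and $0$ otherwise. It has mean $u$ and second moment at most one. We generate it from a fresh uniform random number.

Let $\psi$ be smooth and compactly supported, with $\psi(x)=x_1$ on the unit ball. For a small constant $\nu>0$, put $\alpha=2\epsilon/\nu$ and

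$$f=y+\sqrt{1+\|x\|^2},\qquad g_\pm=\tfrac12y^2\pm\nu\alpha^3\psi(x/\alpha)\chi(y/\alpha).$$

For small $\epsilon$, Assumptions 2.1–2.2 hold with $\Lambda=2$, and

$$\varphi_\pm(x)=\sqrt{1+\|x\|^2}\mp\nu\alpha^2\psi(x/\alpha).$$

Suppose $x$ were $\epsilon$-stationary for both signs. Averaging the two gradients gives $\|x\|\le2\epsilon\le\alpha$. There the gradients differ by $2\nu\alpha=4\epsilon$, a contradiction.

The gradient $u$ of the perturbation in $g_\pm$ has norm $\mathcal O(\epsilon^2)$. Let the oracle replace it by $[u]$. With $N$ queries, the runs on the two instances can be coupled to agree except with probability $CN\epsilon^4$. Their success probabilities then sum to at most $1+CN\epsilon^4$. Hence $N_d(\epsilon)=\Omega(\epsilon^{-4})$. ∎

### 4.4 The hard instance for $d\ge8$

The instance is a chain of wide *rooms* joined by narrow *corridors*. A *groove* leads from the entrance of each room to its hidden exit. The rooms belong to $f$. Their walls are gentle, so noisy gradients rarely detect them. The grooves come from $g$, and detecting one costs order $\epsilon^{-4}$.

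Write $x=(t,z)\in\mathbb R\times\mathbb R^m$, where $m=d-1\ge7$. For large $H$, put

$$w=\sqrt H,\qquad n=\lfloor H^{\gamma}\rfloor,\qquad \lambda=H/n,\qquad \varrho=w(nH)^{2/m},$$

where $\gamma=\beta_d/2=(m^2/2-4m+4)/(m^2+4m-4)\in(0,1/2)$. Then

$$(w/\varrho)^m=(nH)^{-2},\qquad H\varrho^{m-2}\lambda^{-m}\le(nH)^{-2}. \tag{8}$$

The inequality is equivalent to $n^{m+4-4/m}\le H^{m/2-4+4/m}$, which holds by the choice of $\gamma$. Since $\varrho\le H$, it also gives $(\varrho/\lambda)^m\le1/H$. So we may assume $20\le w\le\varrho\le\lambda/100$.

**The path.** Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $I(t)=\int_0^tS$, so that $t-1\le I(t)\le\max\{t,0\}$.

Let $c_1=0$. Independently, draw $c_2,\dots,c_{n+1}$ uniformly from the ball of radius $\lambda$ in $\mathbb R^m$, and $e_1,\dots,e_n$ uniformly from the unit ball.

For $1\le i\le n$, *period $i$* is the interval $i\lambda\le t<(i+1)\lambda$. On it, put $\tau=t-i\lambda$ and

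$$
\begin{aligned}
A&=1+2I(\tau)\big(1-S(\tau/\varrho-4)\big),& R&=2I(\tau-1),\qquad \theta=S(\tau/\varrho-2),\\
\zeta&=\int_0^\tau S(s-5)\big(1-S(s/\varrho-1)\big)\,ds,& \pi&=S(2\tau/\lambda-1),\\
c&=(1-\pi)(c_i+\zeta e_i)+\pi c_{i+1}.
\end{aligned}
$$

Let $T=(n+1)\lambda\le2H$. Outside the periods set $A=\theta=1$, with $c=0$ for $t<\lambda$ and $c=c_{n+1}$ for $t\ge T$.

The transitions of $A$ and $c$ take place on unit intervals where $A=\mathcal O(1)$, or on intervals of length at least $\varrho$. Also $1\le A\le1+10\varrho$. Consequently,

$$|A^{(k)}|+\|c^{(k)}\|\le CA^{1-k}\quad(k=1,2,3). \tag{9}$$

Within a period, $\min\{\tau,\varrho\}-6\le\zeta\le2\varrho$, and so $A\le C(1+\zeta)$.

**The profiles.** Put $b(s)=\max\{1-s,0\}^4$ and $q(z,R)=\|z\|^2S(\|z\|/R-1)$, with $q(z,0)=\|z\|^2$. With $P=H+4R^2$, define

$$B^{\rm r}=b\Big(\frac{q(z-c_i,R)}{P}\Big),\qquad B^{\rm c}=b\Big(\frac{\|z-c\|^2}{H}\Big),\qquad \psi=A\,b\Big(\frac{\|z-c\|^2}{A}\Big).$$

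These are the room, corridor and groove profiles. Put $B=(1-\theta)B^{\rm r}+\theta B^{\rm c}$. Since $B^{\rm r}=B^{\rm c}$ for $0\le\tau\le1$, the definitions of $B$ join smoothly between periods.

The room profile equals $1$ for $\|z-c_i\|\le R$ and vanishes for $\|z-c_i\|\ge\sqrt P$. As a function of $(z,R)$, it has a Lipschitz gradient, and

$$\|D^kB^{\rm r}\|\le CP^{-k/2}\ \ (k=1,2),\qquad |\partial_RB^{\rm r}|\le CR/P,\qquad |\partial_RB^{\rm r}|\le4\|\nabla_zB^{\rm r}\|. \tag{10}$$

Indeed, $q$ is homogeneous of degree two and smooth away from the origin, and $\partial_Rq$ is supported where $R\le\|z\|\le2R$. This gives the first two bounds. The third follows from $|\partial_Rq|\le2\|\nabla_zq\|$ and $2q\le\|z\|\,\|\nabla_zq\|$.

Finally, define

$$E=t+2I(-t),\qquad Q=I\big(\|z\|-10I(t)\big),\qquad a=E+t+H-A,\qquad \vartheta=1-S\Big(\frac{t-T}{H}\Big),$$

$$U=E+Q-\vartheta aB,\qquad F=U-\vartheta\psi .$$

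Wherever $\vartheta>0$, we have $H/2\le a\le7H$ and $|a'|+|a''|\le C$. Hence $F(0)-\inf F\le CH$.

Moreover, $\|\nabla U\|\le Cw$, and $\nabla U$ is $C$-Lipschitz. This follows from the product rule, (10), and three observations:

- $R''\ne0$ only where $R\le2$, and there $|\partial_RB^{\rm r}|\le C/H$.
- Within each period, $|\theta^{(k)}|\le C\varrho^{-k}$.
- $\|c''\|\le C/\lambda$ wherever $\theta>0$.

**Lemma 4.2.** There is a constant $\eta>0$ such that $\|\nabla F(t,z)\|\le\eta$ implies $t>T$ and $\|z-c_{n+1}\|<w$.

*Proof.* Suppose $\|\nabla F\|\le\eta$, and put $r=\|z-c(t)\|$. If $t>T$ and $r\ge w$, then $\partial_tF=1+\partial_tQ\ge1-10\eta$. This is impossible for small $\eta$. It remains to exclude $t\le T$, where $\vartheta=1$.

First, the $z$-gradients of the four terms

$$Q,\qquad -a(1-\theta)B^{\rm r},\qquad -a\theta B^{\rm c},\qquad -\psi$$

cannot cancel. Each term is a nondecreasing function of the distance from its center. For $t<\lambda$ all centers are $0$. For $t\ge\lambda$, the last three terms are supported in $\|z\|\le2\lambda$, where $Q=0$. The corridor and the groove always share their center, and the room shares it for $\tau\le5$.

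For $5\le\tau\le3\varrho$, we have $\zeta+\sqrt A\le(\tau-5)+(1+\tau)\le R$, so the groove lies in the flat part of the room. For $2\varrho\le\tau\le3\varrho$, we have $\zeta+w\le3\varrho\le R$, so the corridor does too. The corridor term vanishes for $\tau\le2\varrho$, and the room term vanishes for $\tau\ge3\varrho$. Thus each of the four $z$-gradients has norm at most $\eta$.

Let $\mathsf D=\partial_t+c'\cdot\nabla_z$. Then $\mathsf DF=\mathcal O(\eta)$ and $\mathsf DB^{\rm c}=0$. By (10) and $|\partial_tQ|\le10\|\nabla_zQ\|$,

$$\mathsf DF=E'-a'B+a\theta'(B^{\rm r}-B^{\rm c})-A'\big(b(s)-sb'(s)\big)+\mathcal O(\eta),\qquad s=r^2/A. \tag{11}$$

*Case 1: $r\le\sqrt A/2$.* Here $\|\nabla_z\psi\|\ge3r$, so $r\le\eta$. Then $B^{\rm c}=1-\mathcal O(\eta/H)$, and the same holds for $B^{\rm r}$ when $\tau\le3\varrho$. So (11) equals $E'-a'-A'+\mathcal O(\eta)=-1+\mathcal O(\eta)$.

*Case 2: $r>\sqrt A/2$.* Now $r>1/2$, so $\eta\ge\|\nabla_z\psi\|\ge|b'(s)|\ge b(s)$. The term with $A'$ in (11) is therefore $\mathcal O(\eta)$.

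If $t$ is in a period and $1\le\tau\le4\varrho$, then $E'=1$, $a'=0$ and $\theta'(B^{\rm r}-B^{\rm c})\ge0$. Hence $\mathsf DF\ge1-\mathcal O(\eta)$.

At all other times, $B=B^{\rm c}$ and $\theta'=0$. Then $\eta\ge a\|\nabla_zB\|\ge B/2$, so $B\le2\eta$ and in particular $r\ge1$. This forces $t>0$, since otherwise $\|\nabla_zQ\|=1$. Hence $E'=1$ and $\mathsf DF=1+\mathcal O(\eta)$.

For small $\eta$, every case contradicts $\mathsf DF=\mathcal O(\eta)$. ∎

**The bilevel problem.** Put $\omega=\sqrt A\le w$ and

$$G(t,z,y)=\vartheta\,\psi\,\omega\,\chi(y/\omega)=\vartheta\,\omega^3\,b(\|z-c\|^2/\omega^2)\,\chi(y/\omega).$$

Apart from $\vartheta$, this is a $C^3$ function of $(\omega,z-c,y)$ that is homogeneous of degree three. By (9), $|\omega^{(k)}|+\|c^{(k)}\|\le C\omega^{1-k}$. The chain rule gives $\|D^kG\|\le C\omega^{3-k}$ for $k\le3$.

For a small constant $\nu>0$, define

$$f(x,y)=y+\frac{\nu}{w^2}\,U(wx),\qquad g(x,y)=\frac{y^2}{2}+\frac{\nu}{w^3}\,G(wx,wy).$$

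The derivative bounds show that $g+\sigma f$ is $\frac12$-strongly convex in $y$ for every $\sigma$, and that Assumption 2.1 holds with $\Lambda=2$.

At $y=-\nu(\vartheta\psi)(wx)/H$ we have $|wy|\le A/w\le\omega$, and therefore $\partial_yg=0$. So this is the lower-level solution, and

$$\varphi(x)=\frac{\nu}{H}F(wx).$$

Assumption 2.2 follows for small $\nu$. Choose $w=\nu\eta/\epsilon$. Then $x$ is $\epsilon$-stationary exactly when $\|\nabla F(wx)\|\le\eta$.

**The oracle.** Describe a query by $(t,z)=wx$ and $y$. Within a period, let $u$ be the contribution of $-a(1-\theta)B^{\rm r}$ to $\nabla f$; elsewhere let $u=0$. Let $v$ be the contribution of $G$ to $\nabla g$.

On the support of the room term, $\sqrt P\le13\varrho$. Hence its unscaled gradient has norm at most $C(1+H/\varrho+H/\sqrt P)\le CH/\sqrt P$. For small $\nu$,

$$\|u\|^2\le H/P\le1,\qquad \|v\|^2\le A^2/H^2\le1. \tag{12}$$

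The oracle replaces $u$ and $v$ by $[u]$ and $[v]$, and returns all other terms exactly. Assumption 2.3 holds with $\varsigma^2=2$.

### 4.5 Proof of Theorem 3.2 for $d\ge8$

Extend period $n$ to $+\infty$. A query in period $i$ *exposes*

- room $i$ if $[u]\ne0$;
- groove $i$ if $[v]\ne0$;
- corridor $i$ if $t>i\lambda+2\varrho$ and $\|z-c(t)\|<w$.

An unexposed piece contributes nothing to the answer. *Group $i$* consists of groove $i$, corridor $i$ and, if $i<n$, room $i+1$. Let $N_i$ be the index of the first query that exposes a piece of a group $j\ge i$, and put $N_0=0$.

Fix an algorithm, and count its output as the last of its $N$ queries. By Lemma 4.2, success implies $N_n\le N$.

**Blind runs.** The *$i$-blind run* uses the same random numbers as the true run, but deletes the contributions of all groups $j\ge i$ from the answers. It is independent of $e_i,c_{i+1}$ and all later path parameters. Its queries agree with those of the true run up to and including query $N_i$.

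Condition on the history of the $i$-blind run, and consider its next query. We bound the probability that this query would expose each piece.

*Groove $i$.* If $\tau\le\lambda/2$, then $c=c_i+\zeta e_i$. By (12), the probability is at most

$$\frac{A^2}{H^2}\min\big\{1,(\sqrt A/\zeta)^m\big\}\le\frac C{H^2}, \tag{13}$$

because $A\le C(1+\zeta)$ and $m\ge4$. For larger $\tau$ we have $A=1$, and the same bound holds.

*Corridor $i$.* Here $\zeta\ge\varrho/2$, and one of $\pi$ and $1-\pi$ is at least $1/2$. Thus $c(t)$ has an independent summand that is uniform in a ball of radius at least $\varrho/4$. This is also true for $t\ge T$. The probability is at most $(4w/\varrho)^m$.

*Groove $i+1$.* Exposure requires $\|z-c(t)\|<w$. One of $c_{i+1}$ and $c_{i+2}$ has coefficient at least $1/2$ in $c(t)$. The probability is at most $(2w/\lambda)^m$.

*Room $i+1$.* By (12), the probability is at most

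$$\frac HP\Big(\frac{\sqrt P}{\lambda}\Big)^m\le CH\varrho^{m-2}\lambda^{-m}.$$

By (8), each of the last three probabilities is at most $C(nH)^{-2}$.

**Shortcuts are unlikely.** Let $\mathcal B_i$ be the event that $N_i\le N$ and query $N_i$ exposes corridor $i$, room $i+1$ or groove $i+1$. A union bound over the queries of each blind run gives

$$\mathbb P\Big(\bigcup_i\mathcal B_i\Big)\le nN\cdot\frac{C}{(nH)^2}=\frac{CN}{nH^2}. \tag{14}$$

Suppose $N_n\le N$ and no $\mathcal B_i$ occurs. Query $N_i$ exposes a piece of some group $j\ge i$, and then $N_i=\dots=N_j$. Since $\mathcal B_j$ does not occur, this piece is groove $j$. If $j>i$, then $\mathcal B_{j-1}$ would occur. So query $N_i$ exposes groove $i$. A query lies in only one period, and therefore $N_1<\dots<N_n$.

**Grooves are found slowly.** Call $i$ *fast* if $0<N_i-N_{i-1}\le2N/n$ and query $N_i$ exposes groove $i$. In the $i$-blind run, consider the first exposure of group $i-1$, or time $0$ if $i=1$. This is a stopping time. If $i$ is fast, one of the next $\lfloor2N/n\rfloor$ queries of that run would expose groove $i$. By (13),

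$$\mathbb P(i\text{ is fast})\le\frac{CN}{nH^2}.$$

If $N_n\le N$ and no $\mathcal B_i$ occurs, at least $n/2$ indices are fast. By Markov's inequality, this has probability at most $CN/(nH^2)$.

Together with (14), the success probability, averaged over the random instance, is at most $CN/(nH^2)$. Success with probability $2/3$ on every instance therefore requires

$$N=\Omega(nH^2)=\Omega(H^{2+\gamma})=\Omega(\epsilon^{-4-\beta_d}).\qquad∎$$

## 5 Conclusion and Future Work

For smooth bilevel problems under uniform PŁ with a bounded-variance gradient oracle, the rate $\widetilde{\mathcal O}(\epsilon^{-4})$ is attainable exactly when there are at most seven upper-level variables. The threshold is the same whether the lower level is scalar and strongly convex, or high-dimensional with nonunique solutions. These are results about oracle complexity. The hidden factors in Algorithm 1 are large, and we make no claim about its practical speed.

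Three questions are not settled here.

1. The exact exponent for $d\ge8$ is not determined. For $d=8$, our bounds place it between $4+1/73$ and $9/2$.
2. The lower bound for $d\ge8$ uses the absence of function values of $f$, and is not claimed for oracles that supply them.
3. We have not optimized the dependence on the condition number.

## References

1. J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.
2. L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT, 2024.
3. X. Shi, Y. Du, R. Xiao, M.-C. Yue, R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak–Łojasiewicz condition. arXiv:2512.24291.
4. Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
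5. L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
6. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.
7. J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.
8. S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.
9. S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
10. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023; arXiv:2310.09157.
11. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
12. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
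13. D. Aldous. Minimization algorithms and random walk on the $d$-cube. Annals of Probability, 1983.
14. D. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. Discrete Applied Mathematics, 1989.
15. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
16. R. Lyons. Random walks, capacity and percolation on trees. Annals of Probability, 1992.
17. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
18. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
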